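# Synthesizing continuous sensors for polyhedral planning and filtering tasks, to within one dimension of optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the weakest continuous sensor that lets a robot complete a task, measuring a sensor by the topological dimension of its set of readings. Tasks are deterministic filters or non-blocking planning problems, given as procrustean graphs with finitely many actions and with compact rational polyhedra as observation labels. We give an algorithm that either reports that no continuous sensor suffices, or constructs a piecewise-linear one whose dimension exceeds the minimum by at most one. It always halts, though we do not bound its running time. The error cannot be removed: whether dimension $m$ suffices is decidable for $m\le1$ and undecidable for each fixed $m\ge2$. If $k$ real-valued channels suffice, the constructed sensor has at most $2k+3$, although it is undecidable whether three channels can be replaced by two.

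## 1 Introduction

A robot designer would like to start from an idealized sensor and have an algorithm discard whatever the task does not need. Saberifar, Ghasemlou, Shell and O'Kane (2018) supplied a language for this. They describe tasks by *procrustean graphs*, whose labels may be infinite sets of real observations, and they describe weakened sensors by *label maps*. Their minimization problem counts the symbols of a finite alphabet and allows arbitrary maps. It therefore ignores the geometry of the observations. Analog hardware cannot ignore that geometry, as two scenarios illustrate.

**Example 1.1.** Your prototype hull-cleaning robot carries forty analog transducers, and the production model must be cheaper. You may combine the forty quantities in any continuous way, using linkages, optics or circuits, before the controller sees them. How many degrees of freedom have to survive? How would you find the combination?

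**Example 1.2.** Your robot observes a point on the boundary of a square. It must never mistake the north side for the south, nor the east for the west. Four symbols, one per quadrant, are enough. No single continuous measurement is, since every continuous real function agrees at some pair of antipodal points. The robot needs two channels, although its readings need only fill a curve.

Once continuity is required, the candidate sensors no longer reduce to a finite list, and it is unclear when a search for a better one may stop. We determine how close an algorithm can come. Our results concern deterministic filters and non-blocking planning problems with finitely many actions and compact rational polyhedral labels, as defined in Section 2.

1. We give an algorithm that constructs a sufficient sensor, whenever one exists, of dimension at most one more than the minimum (Theorem 5.4). The dimension of the observation space is unrestricted. If $k$ channels suffice, the sensor uses at most $2k+3$.

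2. We prove the topological result behind the algorithm (Theorem 4.2). For $m\ge2$, the inclusion of the $m$-skeleton of a simplex in its $(m+1)$-skeleton factors, compatibly with all faces, through complexes whose homotopy groups are finite from degree $m+1$ up to any prescribed degree.

3. We show that the additive error is necessary. The minimum dimension is uncomputable (Theorem 6.2). So is the minimum number of channels, even for observations in $[0,1]^3$ (Theorem 6.4).

Section 7 compares these results with earlier work, and Section 8 lists what remains open.

## 2 Tasks, sensors, and dimension

### 2.1 Polyhedral tasks

We recall the model of Saberifar et al. (2018). A *p-graph* is a finite directed bipartite graph on action states and observation states, with a nonempty set of initial states, all of one type. Edges leaving action states carry sets of actions, and the other edges carry sets of observations. An *execution* is a sequence of events that can be read along a path from an initial state.

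A p-graph is a *deterministic filter* if each execution ending in an observation can be extended by at most one action. A *planning problem* is a p-graph with goal states, and a *plan* is a p-graph with termination states. The plan *solves* the problem if:

- their joint executions have bounded length;
- after each joint execution, the problem permits every action that the plan may take next, and the plan accepts every observation that the problem may produce next;
- every joint execution extends to one that reaches a termination state, and those that reach a termination state lead only to goal states.

A planning problem is *non-blocking* if every observation state has an outgoing edge and every action is available at every action state. A forbidden action is modeled by an edge to a trap.

Throughout, a *polyhedron* is a finite union of closed simplices with rational vertices. *PL* means piecewise linear with rational data.

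**Definition 2.1 (polyhedral task).** A *polyhedral task* is a deterministic filter or a non-blocking planning problem with finitely many actions, whose observation space is a nonempty polyhedron $Y\subset\mathbb R^n$, and whose observation labels $A_1,\dots,A_r\subseteq Y$ are nonempty polyhedra.

An *observation map* $h$ assigns a nonempty set of readings to each $y\in Y$. It acts on a p-graph by replacing $A_i$ with $h(A_i)=\bigcup_{y\in A_i}h(y)$. We say that $h$ *suffices* for a filter if the mapped filter is deterministic. This is the non-destructiveness test of Saberifar et al. It *suffices* for a planning problem if the mapped problem has a solution.

**Definition 2.2 (sensor).** A *sensor* with $k$ *channels* is a continuous function $h:Y\to\mathbb R^k$, regarded as an observation map. Its *dimension* is the covering dimension of $h(Y)$. For a task $T$, let $\dim T$ and $\operatorname{ch}T$ be the least dimension and the least number of channels of a sufficient sensor, or $\infty$ if there is none.

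Subsets of $\mathbb R^k$ have dimension at most $k$, so $\dim T\le\operatorname{ch}T$. In Example 1.2 the two numbers are $1$ and $2$.

Sufficiency depends only on which labels become confused. A *pattern* is a family of subsets of $\{1,\dots,r\}$ that contains the empty set and the singletons, and is closed under taking subsets. The *nerve* $N(h)$ is the pattern of those $S$ for which the sets $h(A_i)$, $i\in S$, have a common point.

**Lemma 2.3 (only the nerve matters).** *From a polyhedral task one can compute a set $\mathcal A$ of patterns, closed under passing to smaller patterns, such that an observation map $h$ suffices if and only if $N(h)\in\mathcal A$.*

*Proof.* Consider a filter and a pattern $\Sigma$. Call two equally long paths from initial states *confusable* if corresponding action edges share an action, and corresponding observation edges have labels $A_i,A_j$ with $\{i,j\}\in\Sigma$. Exclude $\Sigma$ from $\mathcal A$ when two confusable paths ending in observation edges can be continued by different actions. This is decided by a search in the product graph and is monotone in $\Sigma$. For $\Sigma=N(h)$ it says exactly that the mapped filter is not deterministic.

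For a planning problem, let $B$ range over nonempty sets of states of one type. Write $Bu$ for the set of successors under an action $u$. Write $BS$ for the set of successors along edges labeled $A_i$ with $i\in S$. The *winning* sets are generated by three rules:

- $B$ wins if it consists of goal states;
- a set $B$ of action states wins if some $Bu$ wins;
- a set $B$ of observation states wins if every nonempty $BS$, $S\in\Sigma$, wins.

Put $\Sigma$ in $\mathcal A$ if the set of initial states wins. This is decidable and is preserved when $\Sigma$ shrinks. Since the problem is non-blocking, induction shows that nonempty subsets of winning sets win.

Take $\Sigma=N(h)$. A reading $x$ moves $B$ to $BS_x$, where $S_x=\{i:x\in h(A_i)\}$, and each member of $N(h)$ lies in some $S_x$. If a solution exists, backward induction on its joint executions shows that each reaches a winning set. Conversely, a derivation that the initial set wins unfolds into a finite tree-shaped solution, with observation labels $\{x:S_x=S\}$. ∎

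Finitely many compact sets have the same nerve as their sufficiently small neighborhoods. Every sufficient sensor therefore tolerates some positive amount of additive noise.

### 2.2 From sensors to skeleta

For a finite set $V$, let $\operatorname{sk}_mV$ be the $m$-skeleton of the simplex with vertex set $V$. If $V\neq\varnothing$ and $m\geq1$, it is $(m-1)$-connected and homotopy equivalent to a wedge of $m$-spheres, possibly a point.

Fix a rational triangulation $K$ of $Y$ in which every label is a subcomplex. For a pattern $\Sigma$ and a closed simplex $\tau$ of $K$, put
$$\Gamma_\Sigma(\tau)=\{S\in\Sigma:\ i\in S\text{ whenever }\tau\subseteq A_i\}.$$
If $\tau'$ is a face of $\tau$, then $\Gamma_\Sigma(\tau')\subseteq\Gamma_\Sigma(\tau)$. In the next lemma, the members of $\Sigma$ serve as the vertices of one large simplex.

**Lemma 2.4 (normal form).** *There is a sensor $h$ of dimension at most $m$ with $N(h)\subseteq\Sigma$ if and only if there is a continuous map $f:K\to\operatorname{sk}_m\Sigma$ with*
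$$f(\tau)\subseteq\operatorname{sk}_m\Gamma_\Sigma(\tau)\quad\text{for every }\tau.\tag{1}$$
*From a PL map $f$ one computes such a sensor that is PL and has $2m+1$ channels.*

*Proof.* Given $h$, the open sets $h(Y)\setminus\bigcup_{i\notin S}h(A_i)$, for $S\in\Sigma$, cover $h(Y)$. Since $h(Y)$ has dimension at most $m$, there is a subordinate partition of unity $(\lambda_S)$ with at most $m+1$ functions nonzero at each point. Set $f(y)=\sum_S\lambda_S(h(y))\,S$. If $y\in A_i$ and $\lambda_S(h(y))>0$, then $i\in S$. This gives (1).

Given $f$, embed $\operatorname{sk}_m\Sigma$ in $\mathbb R^{2m+1}$ by placing its vertices on the moment curve, and let $h$ be the composite. Suppose that a reading lies in $h(A_i)$ for all $i\in I$. By (1), any vertex $S$ in its support contains $I$. Hence $I\in\Sigma$. ∎

The dimension also has a meaning for digital sensors. The observation map $y\mapsto\operatorname{supp}f(y)$ has a finite alphabet and nerve contained in $\Sigma$. Each of its symbols is possible on an open set, and at most $m+1$ are possible at once. Conversely, a partition of unity turns any such observation map into a sensor of dimension at most $m$ without enlarging the nerve. Thus $\dim T+1$ is the least worst-case number of possible symbols for a sufficient digital sensor whose symbols remain valid under small perturbations.

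## 3 Carried maps

Condition (1) gives each simplex its own target. We collect the standard tools for such conditions.

**Definition 3.1 (system).** A *system* over a finite poset is a CW complex $X$ with subcomplexes $X(t)$ that increase with $t$. It is *free* if each cell $e$ has a *birth* $b(e)$ such that $e\subseteq X(t)$ exactly when $t\ge b(e)$. A map or homotopy from $X$ to a system $Z$ is *carried* if it takes each $X(t)$ into $Z(t)$.

The complex $K$ is a free system over its face poset, and (1) says that $f$ is carried. Maps and homotopies between systems will always be carried. We write $X^q$ for the $q$-skeleton of $X$.

Maps from a free system are built one cell at a time, with $e$ sent into $Z(b(e))$. The usual cell-by-cell proofs (Hatcher, 2002, Chapter 4; compare Bredon, 1967) therefore give the first two facts below.

**(C1) Homotopy.** Homotopy extension and relative cellular approximation hold for maps from free systems. For finite simplicial complexes, so does relative PL approximation. In particular, if such a map exists, a PL one can be found by enumeration. A map $Z\to Z'$ that is a homotopy equivalence at every index induces a bijection on homotopy classes of maps from any free system. If $Z$ and $Z'$ are free, it thus has a carried homotopy inverse.

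**(C2) Obstructions.** Let $X$ be free, let every $Z(t)$ be simply connected, and write $\pi_q(t)=\pi_q(Z(t))$ for $q\ge2$. A cochain in $C^l(X;\pi_q)$ assigns to each oriented $l$-cell $e$ an element of $\pi_q(b(e))$. The coboundary $\delta$, and the pullback $g^\#$ along a cellular map of free systems, are given by the usual formulas, with values pushed forward along inclusions. Homotopic maps induce the same map on cohomology.

For $f:X^q\to Z$, the obstruction cocycle $o(f)\in C^{q+1}(X;\pi_q)$ records the classes of $f$ on the attaching maps. It vanishes exactly when $f$ extends to $X^{q+1}$. For $c\in C^q(X;\pi_q)$, let $f+c$ be the result of adding the sphere $c(e)$ to $f$ inside each $q$-cell $e$. Up to homotopy relative to $X^{q-1}$, these are all the maps that agree with $f$ on $X^{q-1}$. We have
$$o(f+c)=o(f)+\delta c,\qquad o(fg)=g^\#o(f),$$
$$(f+c)g\simeq fg+g^\#c,\qquad u(f+c)\simeq uf+u_*c,$$
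where $u$ is a map of targets. Also, $f\simeq f'$ implies $f+c\simeq f'+c$.

**(C3) Computation.** The homotopy groups of a simply connected finite simplicial complex are finitely generated, and their isomorphism types are computable (Brown, 1957). Applying this after coning off some PL $q$-spheres gives the isomorphism type of the quotient of $\pi_q$ by their classes. A finitely generated abelian group is never isomorphic to a proper quotient of itself. We can therefore test whether given spheres generate, and whether a given combination is trivial. Enumeration then yields PL generators, a presentation, and the coordinates of any PL sphere. Hence the groups, coboundaries and obstructions in (C2) are computable for finite PL data.

## 4 A tractable target between two skeleta

A wedge of several $m$-spheres has infinite homotopy groups in infinitely many degrees. The resulting obstructions are nonlinear, and they make (1) undecidable. We remove them by attaching cells to $\operatorname{sk}_mV$. The difficulty is that cells attached for $V$ are inherited by every larger set, where redundant cells would create new infinite groups. Our first lemma shows that redundancy can be avoided.

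Fix a finite set $\Omega$ and $m\ge2$. For nonempty $V\subseteq\Omega$, let $H(V)=H_m(\operatorname{sk}_mV;\mathbb Q)$, placed in degree $m$. Put
$$M_j(V)=\big(H(V)^{\otimes j}\big)^{\mathfrak S_j},$$
where the symmetric group acts with Koszul signs. This is a symmetric power for even $m$ and an exterior power for odd $m$.

**Lemma 4.1 (simultaneous bases).** *For each $j\ge2$ there are finitely many nonempty sets $V_l\subseteq\Omega$ and elements $x_l\in M_j(V_l)$ such that, for every nonempty $V\subseteq\Omega$, the images of those $x_l$ with $V_l\subseteq V$ form a basis of $M_j(V)$.*

*Proof.* Work with functors from the poset of all subsets of $\Omega$, including $\varnothing$, to finite-dimensional rational vector spaces. Set $M_j(\varnothing)=0$. Let $\mathbb Q_W$ be the functor equal to $\mathbb Q$ on supersets of $W$, with identity maps, and zero elsewhere. It is projective because $\operatorname{Hom}(\mathbb Q_W,M)=M(W)$. It is indecomposable because its endomorphism ring is $\mathbb Q$.

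Let $C(V)$ be the augmented rational chain complex of $\operatorname{sk}_mV$, in degrees $-1,\dots,m$. Each term of $C$ is a sum of functors $\mathbb Q_W$. The same is true of $C^{\otimes j}$, since $\mathbb Q_W\otimes\mathbb Q_{W'}=\mathbb Q_{W\cup W'}$. The complex $D=(C^{\otimes j})^{\mathfrak S_j}$ is a direct summand of $C^{\otimes j}$, so its terms are projective. By the Künneth formula and the exactness of invariants over $\mathbb Q$,
$$H_*(D(V))=\big(H_*(C(V))^{\otimes j}\big)^{\mathfrak S_j}.$$

For $V\neq\varnothing$ this is $M_j(V)$, concentrated in the top degree $jm$. For $V=\varnothing$, the homology of $C(V)$ is a line in the odd degree $-1$. A transposition acts by $-1$ on its tensor power, so the invariants vanish. This is where $j\ge2$ is used. We obtain an exact sequence of functors
$$0\to M_j\to D_{jm}\to D_{jm-1}\to\cdots\to D_{-j}\to0.$$
The $D_q$ are projective, so the sequence splits successively from the right. Hence $M_j$ is a summand of a finite sum of functors $\mathbb Q_W$. By the Krull–Schmidt theorem, $M_j\cong\bigoplus_l\mathbb Q_{V_l}$. No $V_l$ is empty, and generators of the summands give the $x_l$. ∎

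We use three facts from rational homotopy theory (see Félix, Halperin and Thomas, 2001).

- For a finitely generated abelian group $\pi$, the rational homology of $K(\pi,m)$ lies in degrees divisible by $m$. In degree $jm$ it is naturally the $j$th graded symmetric power of $\pi\otimes\mathbb Q$.
- The rational homotopy groups of a wedge of $(m+1)$-spheres lie in degrees congruent to $1$ modulo $m$.
- If a pair of simply connected spaces has no rational homology below degree $q\ge3$, then it has no rational homotopy below degree $q$, and the rational Hurewicz map in degree $q$ is an isomorphism.

**Theorem 4.2 (intermediate system).** *Given $\Omega$, $m\ge2$ and $d$, one can compute a system $R$ of finite simplicial complexes over the nonempty subsets of $\Omega$, and carried maps*
$$\operatorname{sk}_mV\ \subseteq\ R(V)\ \xrightarrow{\ \varphi\ }\ \operatorname{sk}_{m+1}V$$
*whose composite is the inclusion, such that every $R(V)$ is $(m-1)$-connected and $\pi_q(R(V))$ is finite for $m<q\le d$.*

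*Proof.* Let $L(V)=K(\pi_m(\operatorname{sk}_mV),m)$. Starting from $R_1(V)=\operatorname{sk}_mV$, we form $R_j$ by attaching finitely many $jm$-cells to $R_{j-1}$, extending $\varphi$ as we go. Since $jm\ge m+2$, the homotopy groups up to degree $m$ do not change. There is thus a map $R_j(V)\to L(V)$ inducing the identity on $\pi_m$. It is unique up to homotopy, and it commutes up to homotopy with the maps induced by $V\subseteq V'$. We maintain the following property, which holds for $j=1$ by the Hurewicz theorem:
$$H_q(R_j(V);\mathbb Q)\to H_q(L(V);\mathbb Q)\ \text{ is an isomorphism for } q\le jm.\tag{2}$$

*The first unwanted group.* Let $j\ge2$, and regard $R_{j-1}(V)\to L(V)$ as an inclusion by using its mapping cylinder. The source has dimension at most $(j-1)m\le jm-2$. By (2), the pair has no rational homology below degree $jm$, and its homology in that degree is $H_{jm}(L(V);\mathbb Q)=M_j(V)$. Moreover,
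$$\pi_{q+1}(L(V),R_{j-1}(V))\cong\pi_q(R_{j-1}(V))\qquad(q>m).$$
The rational Hurewicz theorem gives
$$\pi_q(R_{j-1}(V))\text{ is finite for }m<q<jm-1,\tag{3}$$
and an isomorphism, natural in $V$,
$$\pi_{jm-1}(R_{j-1}(V))\otimes\mathbb Q\cong M_j(V).\tag{4}$$

*Its image under $\varphi$ is torsion.* The rational cohomology of $R_{j-1}(V)$ lies in degrees congruent to $0$ modulo $m$. The rational homotopy of $\operatorname{sk}_{m+1}V$ lies in degrees congruent to $1$. As $m\ge2$, every group
$$H^q\big(R_{j-1}(V);\ \pi_q(\operatorname{sk}_{m+1}V)\otimes\mathbb Q\big)$$
vanishes. By ordinary obstruction theory, the composite of $\varphi|_{R_{j-1}(V)}$ with the rationalization of $\operatorname{sk}_{m+1}V$ is null-homotopic. So $\varphi$ sends every homotopy class to one of finite order. This argument is applied to each $V$ separately and needs no compatibility among the null-homotopies.

*Attaching cells.* Take $x_l$ and $V_l$ from Lemma 4.1. By (4) and the previous paragraph, some nonzero multiple of $x_l$ is represented by a map $\alpha_l:S^{jm-1}\to R_{j-1}(V_l)$ for which $\varphi\alpha_l$ is null-homotopic in $\operatorname{sk}_{m+1}V_l$. Attach a cell along $\alpha_l$, and include it in $R_j(V)$ exactly when $V_l\subseteq V$. The null-homotopy extends $\varphi$ over this cell as a carried map.

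For each $V$, the attaching maps of the new cells of $R_j(V)$ form a basis of (4). The cells therefore map to a basis of $H_{jm}(L(V),R_{j-1}(V);\mathbb Q)$. Since $R_{j-1}(V)$ has no cells in dimensions $jm-1$ and $jm$, property (2) follows for $R_j$.

*Computability.* By (3), $R=R_{j-1}$ works once $jm-1>d$. We may take the attaching maps to be simplicial, use simplicial mapping cones, and make $\varphi$ PL. Now enumerate all systems obtained from the $m$-skeleta by coning off finitely many simplicial spheres of dimension greater than $m$, together with all carried PL extensions $\varphi$ of the inclusion. Each candidate is $(m-1)$-connected at every index, so (C3) tests the finiteness condition. Some candidate passes. ∎

## 5 Synthesizing sensors

### 5.1 Deciding whether a carried map exists

In the relevant range, each $R(V)$ has at most one infinite homotopy group. A map into $R$ therefore involves just one infinite family of choices. We show that its success depends periodically on that choice. The strategy is that of Vokřínek (2017), but our target varies from simplex to simplex, so we give a full proof.

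**Theorem 5.1 (one infinite group).** *Let $K$ be a finite simplicial complex of dimension $d$, and let $m\ge2$. Let $Z$ be a system of finite simplicial complexes over its face poset, with every $Z(\tau)$ being $(m-1)$-connected and with $\pi_q(Z(\tau))$ finite for $m<q\le d$. An algorithm decides, from these data, whether a carried map $K\to Z$ exists.*

By connectivity there is a PL map $f_0:K^m\to Z$, so assume $d>m$. Call $c\in C^m(K;\pi_m)$ *good* if $f_0+c$ extends to $K$. Again by connectivity, any map $K\to Z$ is homotopic to one that agrees with $f_0$ on $K^{m-1}$. A map therefore exists exactly when some cochain is good.

**Lemma 5.2 (periodicity).** *One can compute $N\ge1$ such that, if $c$ is good and $z\in C^m(K;\pi_m)$ is a cocycle, then $c+Nz$ is good.*

*Proof.* We construct a self-map of the target that adds $Nz$ to every solution.

*A free model.* Let $X$ be the order complex of the pairs $(\tau,\rho)$, where $\rho$ is a simplex of $Z(\tau)$, ordered componentwise. Let $X(\tau)$ be spanned by the pairs whose first entry is a face of $\tau$. This is a finite free system.

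Sending $(\tau,\rho)$ to the barycenter of $\rho$ defines $i:X\to Z$. At index $\tau$, the map $\rho\mapsto(\tau,\rho)$ is a homotopy inverse, because $(\tau',\rho)\le(\tau,\rho)$. We use $i$ to identify the homotopy groups of $X(\tau)$ with $\pi_q(\tau)$. Since simplices are contractible, there is also a carried cellular map $p:X\to K$. Put $\zeta=p^\#z$.

*Truncations.* We attach cells to obtain free systems
$$X\subseteq P_d\subseteq P_{d-1}\subseteq\cdots\subseteq P_m,$$
where $P_q(\tau)$ has the homotopy groups of $X(\tau)$ up to degree $q$ and none above. Form $P_d$ using cells of dimension at least $d+2$. To pass from $P_{q+1}$ to $P_q$, first attach one $(q+2)$-cell born at $\tau$ for each $\tau$ and each element of the finite group $\pi_{q+1}(\tau)$. Then kill the higher groups using cells of dimension at least $q+3$.

Thus $P_q$ and $P_{q+1}$ both have $(q+1)$-skeleton $X^{q+1}$. The $(q+2)$-cells of $P_q$ are those of $X$ and the finitely many just listed. So
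$$a_q=\big|C^{q+2}(P_q;\pi_{q+1})\big|\qquad(m\le q<d)$$
is finite and computable. Put $N_m=1$, $N_{q+1}=N_q\cdot a_q!$ and $N=N_d$. These numbers do not depend on $z$. Nothing else in this proof needs to be computed.

We claim that for $m\le q\le d$ there is a cellular map $g_q:P_q\to P_q$ such that:

- (a) $g_q$ induces the identity on all homotopy groups at every index;
- (b) $g_q$ fixes $X^{m-1}$, and on $X^m$ it is $\mathrm{id}+N_q\zeta$, up to homotopy relative to $X^{m-1}$.

*The case $q=m$.* As $\delta\zeta=0$, the map $\mathrm{id}+\zeta:X^m\to P_m$ extends to $X^{m+1}$. It then extends to $P_m$, because the higher homotopy groups vanish. It changes the class of an $m$-cycle $\gamma$ of $X(\tau)$ by
$$\langle\zeta,\gamma\rangle=\langle z,p_\#\gamma\rangle\in\pi_m(\tau)=H_m(P_m(\tau)).$$
The cycle $p_\#\gamma$ bounds in the simplex $\tau$, and $\delta z=0$. So this change is zero, which proves (a).

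*From $q$ to $q+1$.* By (a), Whitehead's theorem and (C1), $g_q$ is a carried homotopy equivalence. It permutes the set $H^{q+2}(P_q;\pi_{q+1})$, which has at most $a_q$ elements. Its iterate $g=g_q^{\,a_q!}$ therefore acts as the identity on this set. Since $g_q$ is the identity on $\pi_m$, the rules in (C2) show that $g$ is $\mathrm{id}+N_{q+1}\zeta$ on $X^m$.

Let $\iota:X^{q+1}\to P_{q+1}$ be the inclusion, with its domain viewed as the skeleton of $P_q$. Put $\kappa=o(\iota)\in C^{q+2}(P_q;\pi_{q+1})$. Then $o(\iota g)=g^\#\kappa$ is cohomologous to $\kappa$. By altering $\iota g$ on the $(q+1)$-cells, we obtain
$$g':X^{q+1}\to P_{q+1}\qquad\text{with}\qquad o(g')=\kappa.$$
This means that for each $(q+2)$-cell $e$ of $P_q$, with attaching map $\alpha_e$,
$$[g'\alpha_e]=[\alpha_e]\quad\text{in }\pi_{q+1}(P_{q+1}(b(e))).\tag{5}$$

For cells of $P_{q+1}$ the right side is zero, so $g'$ extends over them. It extends over the higher cells because the higher groups vanish. Let $g_{q+1}$ be a cellular extension. Every element of $\pi_{q+1}(\tau)$ is some $[\alpha_e]$, so (5) gives (a) in degree $q+1$. Since $g_{q+1}$ agrees with $g$ on $X^q$, we also get (a) in lower degrees, and (b). This proves the claim.

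*Translating a solution.* Let $F:K\to Z$ extend $f_0+c$. By (C1) there is a cellular map $f:K\to X$ with $if\simeq F$. The map $g_df$ takes values in the $d$-skeleton of $P_d$, which lies in $X$. Hence $ig_df$ is a map from all of $K$ to $Z$. On $K^m$ it is homotopic to $if+Nf^\#p^\#z$.

The map $pf$ takes every simplex into itself. By induction on dimension it has degree one on each, so $f^\#p^\#z=z$. Thus $ig_df$ restricts on $K^m$ to a map homotopic to $f_0+c+Nz$. Homotopy extension shows that $c+Nz$ is good. ∎

*Proof of Theorem 5.1.* A good cochain satisfies $\delta c=-o(f_0)$, a linear system over finitely generated abelian groups. If it has no solution, answer no. Otherwise its solutions fall into finitely many classes modulo $N\ker\delta$. By Lemma 5.2 it is enough to test one representative of each.

To test $c$, start from $f_0+c$. Given a PL map on $K^q$ with $m\le q<d$, compute its obstruction. If that vanishes, list its extensions to $K^{q+1}$ up to relative homotopy, and recurse. The list is finite because the groups $\pi_{q+1}(\tau)$ are finite. The cochain is good exactly when some branch reaches $K^d$. ∎

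### 5.2 The synthesis algorithm

The two lowest dimensions can be handled exactly.

**Lemma 5.3 (points and graphs).** *For $m\le1$, the existence of a map satisfying (1) is decidable.*

*Proof.* Write $\Gamma=\Gamma_\Sigma$. We may assume that every $\Gamma(\tau)$ is nonempty. For $m=0$, the condition is that on each component of $K$ the sets $\Gamma(\tau)$ have a common element.

For $m=1$, every target is a connected graph. We may therefore fix the image $s_v\in\Gamma(v)$ of each vertex $v$. Orient the edges of $\operatorname{sk}_1\Sigma$, and read edge paths as elements of the free group on those edges. An edge $uv$ of $K$ must receive an element $x_{uv}=x_{vu}^{-1}$ represented by a path from $s_u$ to $s_v$ in $\operatorname{sk}_1\Gamma(uv)$. Such elements form a rational subset, that is, one described by a finite automaton.

A triangle $uvw$ can be filled exactly when $x_{uv}x_{vw}x_{wu}=1$. Higher simplices can always be filled, since graphs are aspherical. Solvability of equations with rational constraints in a free group is decidable (Diekert, Gutiérrez and Hagenah, 2005). ∎

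> **Algorithm 1: SynthesizeSensor**$(T)$
>
> 1. Compute $K$. List the patterns $\Sigma\in\mathcal A$ for which every $\Gamma_\Sigma(\tau)$ is nonempty. If there are none, report that no sensor suffices.
> 2. For $m=0,1,2,\dots$, test each listed $\Sigma$ as follows.
>    - If $m\le1$, apply Lemma 5.3.
>    - If $m\ge2$, compute $R$ by Theorem 4.2 with $\Omega=\Sigma$ and $d=\dim K$. Apply Theorem 5.1 to $Z(\tau)=R(\Gamma_\Sigma(\tau))$.
> 3. At the first positive answer, find by enumeration a PL map satisfying (1) with $m+1$ in place of $m$. Return $m$ and the sensor given by Lemma 2.4.

**Theorem 5.4 (synthesis to within one dimension).** *Algorithm 1 halts on every polyhedral task $T$. If no sensor suffices, it says so. Otherwise it returns an integer $m$ with*
$$m\le\dim T\le m+1,$$
*and a sufficient PL sensor of dimension at most $m+1$ with $2m+3\le2\operatorname{ch}T+3$ channels.*

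*Proof.* By Lemmas 2.3 and 2.4, $\dim T$ is the least $m$ for which (1) can be met with some $\Sigma\in\mathcal A$. It cannot be met if some $\Gamma_\Sigma(\tau)$ is empty. Otherwise, by connectivity, it can be met with $m=\dim K$. So Step 1 is correct.

Whenever (1) can be met, the test in Step 2 is positive, because $\operatorname{sk}_mV\subseteq R(V)$. The loop therefore stops at some $m\le\dim T$. A positive test implies that a carried map into the $(m+1)$-skeleta exists, by inclusion if $m\le1$ and by composition with $\varphi$ if $m\ge2$. So the enumeration in Step 3 succeeds. The resulting sensor has nerve contained in $\Sigma$, and it suffices. ∎

## 6 Hardness

Both of our reductions use tasks that ask only for certain pairs of sets to be kept apart. Say that $h$ *separates* $(A,B)$ if $h(A)\cap h(B)=\varnothing$.

**Lemma 6.1 (separation tasks).** *Given finitely many pairs of disjoint nonempty polyhedra in $Y$, one can compute a deterministic filter, and also a non-blocking planning problem, for which a sensor suffices exactly when it separates every pair.*

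*Proof.* The filter is the chain of tests in the coloring reduction of Saberifar et al. (2018). At the stage for $(A,B)$, it emits $1$ after an observation in $A$ and $2$ after one in $B$. It then moves to the next stage.

For the planning problem, let $A_1,\dots,A_r$ be the sets that occur. The initial state has an edge labeled $A_i$ to an action state $w_i$. The actions are the index sets $J$ containing no listed pair. From $w_i$, action $J$ leads to an absorbing goal cycle if $i\in J$, and to an absorbing trap cycle otherwise. Both cycles carry the observation label $Y$. A solution exists exactly when, for each reading $x$, the set $\{i:x\in h(A_i)\}$ contains no listed pair. ∎

### 6.1 Minimizing dimension

Let $Z$ be a fixed triangulation of $S^m$ for even $m\ge2$, and of $S^m\vee S^m$ for odd $m\ge3$. Čadek et al. (2014a, Theorem 1.1(a) and its proof) show that the following is undecidable: given finite simplicial complexes $A\subseteq X$ and a simplicial map $f:A\to Z$, does $f$ extend continuously to $X$?

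**Theorem 6.2 (the extra dimension is needed).** *For fixed $m$, whether a polyhedral task has $\dim T\le m$ is decidable if $m\le1$ and undecidable if $m\ge2$. Undecidability holds for filters and for planning problems separately.*

*Proof.* The first part follows from Lemmas 2.3, 2.4 and 5.3.

For the second, take an extension instance. After barycentric subdivision, we may assume that pairwise adjacent vertices of $Z$ always span a simplex. Let $Y=X$. For a vertex $v$ of $Z$, let $f_v$ be the corresponding barycentric coordinate of $f$, and put
$$A_v=\{y\in A:f_v(y)\ge1/(m+1)\}.$$
These polyhedra cover $A$. Apply Lemma 6.1 to all pairs of nonempty sets $(A_v,A_w)$ with $v,w$ distinct and nonadjacent. The map $f$ separates these pairs, so any extension of $f$ is a sufficient sensor of dimension at most $m$.

Conversely, let $h$ be such a sensor. Put $\psi_v(x)=\max\{0,\varepsilon-\operatorname{dist}(x,h(A_v))\}$, with $\psi_v=0$ if $A_v$ is empty. For small $\varepsilon$, functions belonging to nonadjacent vertices are never both positive. Normalizing them gives a map $\psi:h(A)\to Z$.

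A map from a closed subset of a compact metric space of dimension at most $m$ into an $(m-1)$-connected polyhedron extends to the whole space (the Kuratowski–Dugundji theorem; see Borsuk, 1967). So $\psi$ extends to $h(Y)$, and $\psi h|_A$ extends to $Y$.

For $y\in A$, the products $\psi_v(h(y))f_v(y)$ are not all zero. Normalized, they define a point of $Z$ whose support lies in the supports of both $f(y)$ and $\psi(h(y))$. Straight-line homotopies through this point give $f\simeq\psi h|_A$. Hence $f$ extends. ∎

The dimension of a PL sensor is computable. So no algorithm can always return a sufficient PL sensor of minimum dimension, and the dimension guarantee in Theorem 5.4 is optimal.

### 6.2 Minimizing channels

For channels, undecidability appears in the smallest possible case. We first show that separation constraints can confine a sensor's values to prescribed regions. Distances are in the maximum norm. A *box set* is a nonempty finite union of closed, possibly degenerate, rational axis-parallel boxes.

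**Lemma 6.3 (confinement).** *Let $k\ge2$. Let $M\subseteq[-1,1]^k\times[1,2]$ be a box set, and let $M_\nu\subseteq M$ and $O_\nu\subseteq[-50,50]^2$ be finitely many box sets. One can compute finitely many pairs of disjoint box sets in $\mathbb R^{k+1}$ such that:*

1. *if a continuous $f:M\to[-50,50]^2$ has $f(M_\nu)\subseteq O_\nu$ for all $\nu$, then some continuous $h:\mathbb R^{k+1}\to\mathbb R^k$ separates all the pairs;*
2. *if such an $h$ exists, then some continuous $f:M\to\mathbb R^2$ maps each $M_\nu$ to within distance $4$ of $O_\nu$.*

*Proof.* Let $Q=[-60,60]^k\times\{0\}$ and $C=[-1,1]^k\times[0,2]$. Let $\operatorname{pr}$ be projection onto the first two coordinates. List all pairs of disjoint unit grid cubes of $Q$, the pair $(C,\partial Q)$, and the pairs
$$\big(M_\nu,\ \{y\in Q:\operatorname{dist}(\operatorname{pr}y,O_\nu)\ge1\}\big).$$

For (1), let $h$ be the identity on $Q$ and $(f,0)$ on $M$. By Tietze's theorem, extend it over $C$ with values in $[-50,50]^k$, and then over $\mathbb R^{k+1}$.

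For (2), note that points of $Q$ with equal readings are at distance at most $2$. So $h(v)-h(-tv)\neq0$ for $v\in\partial Q$ and $0\le t\le1$. At $t=1$ this is an odd map of $v$, and by Borsuk's theorem it has odd degree. Hence $h|_{\partial Q}$ has nonzero degree about $h(0)$. The set $h(C)$ is connected, contains $h(0)$, and misses $h(\partial Q)$. The degree about each of its points is therefore nonzero, which gives $h(C)\subseteq h(Q)$.

For each $x\in h(Q)$ choose a preimage $y_x\in Q$. By compactness, $x$ has a neighborhood whose preimage in $Q$ lies within distance $3$ of $y_x$. Averaging the points $y_x$ with a subordinate partition of unity gives a continuous $g:h(Q)\to Q$ with $|g(h(y))-y|\le3$ on $Q$.

Put $f=\operatorname{pr}\circ g\circ h$ on $M$. A point of $M_\nu$ shares its reading with some $y\in Q$, and separation forces $\operatorname{dist}(\operatorname{pr}y,O_\nu)<1$. This proves (2). ∎

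Let $\alpha,\beta:F(a,b)\to\mathbb Z$ be the exponent sums of $a$ and $b$ in the free group. Consider finite systems of conditions of the forms
$$w=1,\qquad\alpha(w)=0,\qquad\beta(w)=0,\tag{6}$$
where each $w$ is a group word in $a$, $b$ and unknowns. Their solvability is undecidable (Ciobanu and Garreta, 2022, Theorem A, following Büchi and Senger, 1988).

**Theorem 6.4 (from $n$ channels to $k$).** *Fix $n,k\ge1$. For polyhedral tasks with $Y=[0,1]^n$, whether $\operatorname{ch}T\le k$ is decidable if and only if $k=1$ or $k\ge n$. Undecidability holds with box sets as labels, for filters and for planning problems separately.*

*Proof.* The identity has the smallest possible nerve, so for $k\ge n$ it is enough to test the identity. For $k=1$, replace a sensor by the linear interpolation of its values at the vertices of $K$. This can only shrink the image of each simplex. The nerve then depends only on the weak order of the vertex values, and there are finitely many orders to test.

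Let $2\le k<n$, and take a system (6). Write $x_1=a$ and $x_2=b$, and call the unknowns $x_3,\dots,x_s$. We may assume that every word is a product $x_{i_1}\cdots x_{i_l}$ with $i_1<\dots<i_l$. Indeed, the equation $x_ix_j=1$ with a fresh index $j$ creates an inverse, and two such equations create a copy. The letters of a word can thus be replaced, in order, by fresh unknowns. Let the words be $w_1,\dots,w_L$.

*The regions.* Put $p_a=(-20,0)$ and $p_b=(20,0)$. Let $O_a$ and $O_b$ be $[-50,50]^2$ with the open square of radius $10$ about $p_a$, respectively $p_b$, removed. Let $O=O_a\cap O_b$. The boundaries of the squares of radius $20$ about $p_a$ and $p_b$ are loops $\gamma_a,\gamma_b$ at the origin. They identify $\pi_1(O)$ with $F(a,b)$. The inclusions of $O$ in $O_a$ and $O_b$ induce $\alpha$ and $\beta$.

*The box set.* In $\mathbb R^3$, represent $x_i$ by the *plate* $[0,L]\times\{0\}\times[2i,2i+1]$, with the last coordinate vertical. Represent $w_j$ by the *comb*
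$$\{j\}\times\Big([1,2]\times[0,2s+2]\ \cup\bigcup_{x_i\text{ in }w_j}[0,1]\times[2i,2i+1]\Big).$$
Each comb is a disk. The tips of its teeth are vertical segments of plates, and its boundary traverses them in the order of $w_j$. Let $M$ be the union of the plates and combs, rescaled into $[-1,1]^2\times\{0\}^{k-2}\times[1,2]$. Apply Lemma 6.3 with the following confinements.

- Each plate is confined to $O$.
- Each comb is confined to $O$, $O_a$ or $O_b$, according to the form of its condition in (6).
- The horizontal edges of the plates, and all boundary edges of the combs other than the tips, are confined to $\{0\}$.
- The first two plates are cut into horizontal strips, which are confined to the successive unit edges of $\gamma_a$ and $\gamma_b$, respectively.

*Correctness.* Given a solution, map each plate by a loop in its vertical coordinate that represents $x_i$, using $\gamma_a$ and $\gamma_b$ for the first two. Send the remaining boundary edges of the combs to $0$. The boundary of each comb is null-homotopic in its region, so the map extends to $M$. Lemma 6.3 gives a separating $h$.

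Conversely, a separating $h$ gives a map $f$ meeting the confinements to within $4$. Everything confined to $\{0\}$ maps into the convex set $[-4,4]^2$, which can serve as a base point. Each vertical segment of the $i$th plate then defines the same element
$$x_i\in\pi_1(\mathbb R^2\setminus\{p_a,p_b\})=F(a,b).$$
For $i=1,2$ these paths stay pointwise within $5$ of $\gamma_a,\gamma_b$, so straight-line homotopies give $x_1=a$ and $x_2=b$. The image of each comb misses the puncture or punctures belonging to its region. Its condition in (6) therefore holds.

Finally, rescale all the pairs into $[0,1]^{k+1}\times\{0\}^{n-k-1}$ and apply Lemma 6.1. By restriction and Tietze extension, this does not affect whether a separating map exists. ∎

## 7 Related work

Deriving a sensor from a task goes back at least to the action-based sensors of Erdmann (1995), revisited by McFassel and Shell (2020). Saberifar et al. (2018) proved that minimizing a finite alphabet of readings is NP-hard. Zhang and Shell (2020) compute all sensors that suffice for a finite planning problem, representing sensors as covers of the observation set. Lemma 2.3 is a version of the monotonicity that they exploit. Those finite searches do not settle which patterns of confusion a continuous sensor of given dimension can realize.

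That question belongs to dimension theory. Lemma 2.4 is the classical passage between covers and maps to polyhedra. The invariant it produces is of the same kind as Urysohn width and the order $\mathcal D(\alpha)$ of a cover used by Lindenstrauss and Weiss (2000). We know of no earlier algorithm that determines such an invariant to within an additive constant for polyhedra of unrestricted dimension.

The closest algorithmic results concern extension problems. For an $(m-1)$-connected target, with $m\ge2$, extension is decidable on complexes of dimension at most $2m-1$ (Čadek et al., 2014b), and undecidable from dimension $2m$ (Čadek et al., 2014a). Filakovský and Vokřínek (2023) treat diagrams of spaces in the stable range. Beyond that range, Vokřínek (2017) handles targets whose homotopy groups are finite outside the stable range, such as odd spheres. Manin (2023) handles rational H-spaces, and shows that the naive fiberwise version of his theorem is false.

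Vokřínek also notes that the odd-sphere case narrows the $\mathbb Z/2$-index to two values. This is the nearest precedent for Theorem 5.4. There, every second target is already tractable. Here the targets are wedges of spheres, and the problem is undecidable for every $m\ge2$, so a tractable intermediate target has to be constructed. That construction, Theorem 4.2, is our main new step. Placing a tractable problem between two hard ones is a familiar device in promise constraint satisfaction (Brakensiek and Guruswami, 2019). The sign argument in Lemma 4.1 reflects the exceptional role of exterior powers among representations of the category of finite sets (Wiltshire-Gordon, 2014).

Theorem 6.2 is a short reduction from known undecidability, in the spirit of the work of Franek and Krčál (2015) on robust satisfiability. The algebra in Theorem 6.4 is due to Büchi and Senger and to Ciobanu and Garreta. What we add is its realization by pairwise separation in three-dimensional space. By contrast, drawing a graph in the plane with prescribed pairs of edges kept apart is in NP (Schaefer, Sedgwick and Štefankovič, 2003).

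## 8 Conclusion

For polyhedral tasks, a design tool can produce a continuous sensor with the assurance that at most one of its degrees of freedom is unnecessary. No tool can always remove the last one.

Two gaps remain. Our algorithm relies on enumeration, and we have no useful bound on its running time. For channels, we have ruled out exact minimization and achieved $2k+3$, but we do not know whether an additive guarantee is possible.
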